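# Asymmetry Thresholds for the CTA Problem With χ² Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled tabular adjustment (CTA) protects a statistical table by moving each sensitive cell out of a prescribed interval. Castro, Frangioni and Gentile observed that its Perspective Reformulation is solved far more easily when the upper protection levels are a multiple α > 1 of the lower ones. We determine how large α has to be, assuming χ² weights, adjustable totals, fixed zero cells, inactive cell bounds, and lower protection levels equal to a common percentage of the cell values. When only inner cells are sensitive, the perspective relaxation is exact on all two-way tables if and only if α ≥ 7. With a row hierarchy of depth h the threshold is 4h + 3. For two-way tables whose sensitive cells hold at most a fraction ρ of each row and column sum, it is 1 + 2ρ(17 − 11ρ)/((3 − ρ)(4 − 3ρ)). These are thresholds of the problem itself: for each smaller rational α ≥ 1, CTA is NP-hard to approximate within some constant factor, and Branch&Bound on the perspective relaxation can need exponentially many nodes. For three-way tables both negative results hold for every rational α ≥ 1.

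**keywords** Mixed Integer Quadratic Programming, Perspective Reformulation, Exact Relaxations, Computational Complexity, Statistical Disclosure Control, Controlled Tabular Adjustment

## 1 Introduction

A cell of a statistical table may depend on so few respondents that publishing it reveals their data. Statistical agencies mark such cells as *sensitive* and modify the table before its release; see Hundepool et al. (2012). In *Controlled Tabular Adjustment* (Dandekar and Cox 2002, Castro 2006), each sensitive cell $i$ must either decrease by at least $l_i$ or increase by at least $u_i$. The totals must still add up, and the distance from the true table is minimized. The choice between the two *protection senses* makes the problem combinatorial, and both exact and heuristic methods have been developed for it (Glover et al. 2008).

Castro et al. (2014) studied CTA with weighted Euclidean distances, one motivation being that weights equal to the inverse cell values give the χ² distance. They applied the *Perspective Reformulation* (Frangioni and Gentile 2006, Günlük and Linderoth 2010), and derived from it a simpler quadratic model called (MIQP+). Their tests on hierarchical tables with $u_i=\alpha l_i$ display two striking effects. First, the perspective models need up to thousands of nodes for α = 1, often without finishing, but a single node for α = 5 and α = 10. Second, (MIQP+) is the best model for α = 1, yet it still needs thousands of nodes for α = 10 when many cells are sensitive. The authors advise agencies to adopt asymmetric protection levels.

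This advice raises a question: *how much asymmetry is enough?* It is not clear that any fixed amount works for tables of all sizes and with arbitrary entries. Nor is it clear whether asymmetry changes the complexity of the problem, or only the behavior of one formulation.

In this paper we answer the question for χ² weights, adjustable totals, inactive bounds and protection levels proportional to the cell values. The model is stated in Section 2. Suppose that only inner cells are sensitive, and define

$$P(\rho)=\frac{\rho\,(17-11\rho)}{(3-\rho)(4-3\rho)},\qquad 0<\rho\le 1. \tag{1}$$

Our results are the following.

- The perspective relaxation is exact on all two-way tables whose sensitive cells hold at most a fraction ρ of each row and column sum if and only if $\alpha\ge 1+2P(\rho)$. This is about 1.30 for ρ = 0.1, and 7 for ρ = 1.
- It is exact on all two-dimensional tables with a row hierarchy of depth $h$ if and only if $\alpha\ge 4h+3$. For smaller α we find the exact worst-case gap.
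- Below these thresholds, CTA has no polynomial-time approximation scheme unless P = NP. Hence no other efficient method can lower them. For three-way tables the same hardness holds however large α is.
- The relaxation of (MIQP+) is exact on the class in the first item if and only if $(\alpha-1)/(\alpha+1)\ge P(\rho)$. No α achieves this once $\rho\ge(15-\sqrt{57})/14\approx0.53$.

To the best of our knowledge, no threshold of this kind was known for CTA. Flow problems with lower bounds on the absolute value of the flow have long been known to be hard (Itai 1978). More recently, Chandrasekaran et al. (2025) gave hardness and approximation results for minimum cost nowhere-zero flows, with symmetric and asymmetric linear costs. These results do not locate a boundary between easy and hard instances in terms of asymmetry.

Several of our tools are standard. Exactness of perspective-type relaxations has been proved through dual certificates, for instance by Pilanci et al. (2015) for sparse regression. We bound the certificate for all tables at once, using the network representation of hierarchical tables (Cox and George 1989, Castro 2007) and the maximum principle for electrical networks (Doyle and Snell 1984). The hardness proof starts from a theorem of Håstad (2001), and the count of Branch&Bound nodes follows the idea of Jeroslow (1974).

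## 2 Formulations of the χ²-CTA problem

A table consists of *inner cells* with nonnegative values and of *totals*, each of which is the sum of a set of inner cells. We consider the following types.

- In a *1H2D table* the rows are the nodes of a rooted tree of depth $h\ge1$, and each non-leaf row is the sum of its children. The columns are $0,1,\dots,c$, and column 0 is the sum of the others. The inner cells are those in a leaf row and in a column $j\ge1$.
- A *two-way table* is the case $h=1$. Each inner cell belongs to a row total, a column total and the grand total.
- In a *three-way table* the inner cells have three indices, and the totals are the sums over one, two or three of them.

Cells of value zero must remain zero and are discarded. The remaining cells, totals included, have values $a_i>0$. They are partitioned into the sensitive cells $\mathcal S$ and the non-sensitive cells $\mathcal U$.

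A *line* of a 1H2D table is the set of inner cells in one leaf row, or the set of inner cells in one column whose rows have the same parent. The table has *load at most* $\rho\in(0,1]$ if only inner cells are sensitive and, in each line, they account for at most a fraction ρ of the sum of the values.

We use the weights $w_i=1/a_i$ and the protection levels $l_i=\gamma a_i$ and $u_i=\alpha\gamma a_i$, where γ > 0 and α ≥ 1. Totals can be adjusted like any other cell. The a priori bounds on the cells are assumed wide enough to play no role, and are omitted. We set

$$\tau=(\alpha-1)/2,\qquad \beta=(\alpha+1)/2 .$$

It is convenient to write the published value of cell $i$ as $(1-\gamma t_i)a_i$. The published table adds up if and only if, for each total $j$, $t_j$ is the $a$-weighted mean of $t$ over the inner cells of $j$. We then call $t$ *additive*. Let $K_i=\mathbb R$ for $i\in\mathcal U$, and $K_i=(-\infty,-\alpha]\cup[1,\infty)$ for $i\in\mathcal S$. The forbidden interval has midpoint $-\tau$ and half-length β. After division by γ², the problem is

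$$\text{(CTA)}\qquad \min\Big\{F(t)=\sum_i a_it_i^2\ :\ t\text{ additive},\ t_i\in K_i\text{ for all }i\Big\}.$$

The perspective relaxation of Castro et al. (2014) uses the convex envelope of the cost of each cell. Minimizing out its auxiliary variables therefore gives

$$\text{(PR)}\qquad \min\Big\{\sum_i a_if_i(t_i)\ :\ t\text{ additive}\Big\},$$

where $f_i(x)=x^2$ for $i\in\mathcal U$ and $f_i(x)=\max\{x^2,\ \alpha-2\tau x\}$ for $i\in\mathcal S$. We denote optimal values by $v(\cdot)$, and call a relaxation *exact* if its value is $v(\mathrm{CTA})$. Branching on a sensitive cell imposes $t_i\ge1$ (the lower sense) in one child and $t_i\le-\alpha$ (the upper sense) in the other.

A vector λ is a *multiplier* if $\sum_i a_i\lambda_it_i=0$ for every additive $t$. Equivalently,

$$\lambda_i=-\sum_{\text{totals } j\text{ containing } i}\lambda_j\qquad\text{for every inner cell } i. \tag{2}$$

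For every multiplier λ and every additive $t$ we have

$$F(t)=\sum_i a_i\big((t_i-\lambda_i)^2-\lambda_i^2\big). \tag{3}$$

The minimum of $f_i(x)-2\lambda_ix$ over $\mathbb R$ equals that of $x^2-2\lambda_ix$ over $K_i$. This gives the Lagrangian bound

$$v(\mathrm{CTA})\ \ge\ v(\mathrm{PR})\ \ge\ L(\lambda)=\sum_i a_i\big(\operatorname{dist}(\lambda_i,K_i)^2-\lambda_i^2\big). \tag{4}$$

## 3 Exactness of the perspective relaxation

The natural candidate for large α gives the lower sense to every sensitive cell. Let the *lower solution* $t^*$ be the minimizer of $F$ over the additive $t$ with $t_i\ge1$ on $\mathcal S$. It exists because $t\equiv1$ is feasible, it is unique, and it does not depend on α. By the optimality conditions there is a multiplier λ such that

$$t^*_i=\xi_i(\lambda_i),\qquad\text{where }\ \xi_i(x)=\begin{cases}x& i\in\mathcal U\\ \max\{x,1\}& i\in\mathcal S.\end{cases} \tag{5}$$

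**Theorem 1** *Define $D$ by any of the following cases that applies.*

*(a) For a 1H2D table of depth $h$ and load at most ρ, $D=(2h+1)\rho$.*

*(b) For a 1H2D table with all leaves at depth $h$, in which totals may also be sensitive, $D=2h+1$.*

*(c) For a two-way table of load at most ρ, $D=P(\rho)$.*

*If $\alpha\ge1+2D$, then $t^*$ is the only optimal solution of (PR) and of (CTA). If $\alpha<1+2D$, then*

$$v(\mathrm{PR})\ \ge\ \Big(1-\frac{(D-\tau)^2}{D(D+1)}\Big)F(t^*). \tag{6}$$

*For $D=2h+1$ there is a table, with only an inner cell sensitive, on which $F(t^*)=v(\mathrm{CTA})$ and (6) is an equality.*

The proof rests on the inequality

$$\lambda_i\ge-D\qquad\text{for all } i\in\mathcal S. \tag{7}$$

We first show that (7) implies the theorem, and then establish it in the three cases.

### 3.1 From multipliers to bounds

Let $\tau\ge D$. For $i\in\mathcal S$ the subdifferential of $f_i$ at 1 is $[-2\tau,2]$. By (5) and (7), each $t_i^*$ minimizes $f_i(x)-2\lambda_ix$, so $t^*$ is optimal for (PR).

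Any other optimal $t$ must minimize the same terms. It can thus differ from $t^*$ only on sensitive cells with $\lambda_i=-\tau<0$, and there $t_i\le 1=t^*_i$. All the terms of $\sum_i a_i\lambda_i(t_i-t^*_i)=0$ are then nonnegative, which forces $t=t^*$.

Now let $\tau<D$. Put $\theta=\tau/D$ and $g=1-D(1-\theta)^2/(D+1)$, which is the factor in (6). We claim that every cell satisfies

$$\operatorname{dist}(\theta\lambda_i,K_i)^2-\theta^2\lambda_i^2+(g+\theta^2)\lambda_it_i^*\ \ge\ g\,(t_i^*)^2 .$$

This is immediate if $t^*_i=\lambda_i$. Otherwise $t_i^*=1$ and $-\tau\le\theta\lambda_i\le1$. The left side is then $1+(1-\theta)^2\lambda_i/(D+1)$, which is at least $g$ by (7). Multiplying by $a_i$ and summing gives $L(\theta\lambda)\ge gF(t^*)$, and (6) follows from (4).

For equality, take a table whose only nonzero inner cell is sensitive, has value 1 and lies in $D=2h+1$ totals. Then $v(\mathrm{CTA})=F(t^*)=D+1$. The optimum of (PR) is at $t\equiv\tau/D$ and has value $\alpha-\tau^2/D=g(D+1)$.

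### 3.2 Hierarchical tables

We represent a 1H2D table as a network with a source, a sink, a node $v$ for each leaf row, and a node $(v,j)$ for each non-leaf row $v$ and column $j\ge0$. For a leaf, $(v,j)$ stands for $v$. Let $v'$ be the parent of $v$.

The cell in row $v$ and column $j\ge1$ is an arc from $(v',j)$ to $(v,j)$. The cell in row $v$ and column 0 is an arc from $(v,0)$ to $(v',0)$. When $v$ is the root, $(v',j)$ is the source for $j\ge1$ and the sink for $j=0$. Nodes left isolated by the removal of zero cells are discarded.

A vector $t$ is additive exactly when $(a_it_i)$ is a flow from the source to the sink. Consequently there is a potential π, vanishing at these two terminals, such that

$$\lambda_i=\pi(\text{head of } i)-\pi(\text{tail of } i).$$

For any other potential $H$, call $H(\text{head})-H(\text{tail})$ the *rise* of an arc, and let $t^H_i$ be $\xi_i$ applied to the rise of $i$. The *surplus* of a node is its inflow minus its outflow under $(a_it_i^H)$.

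**Lemma 2** *Suppose that only inner cells are sensitive, or that all rises of $H$ equal 1. If $H\ge0$ at the terminals and all other nodes have nonnegative surplus, then $\pi\le H$. If $H\le0$ at the terminals and all other nodes have nonpositive surplus, then $\pi\ge H$.*

*Proof.* Suppose that $W=\{\pi>H\}$ is nonempty. It contains no terminal. On arcs entering $W$, $\lambda_i$ exceeds the rise, so $t^*_i\ge t_i^H$. On arcs leaving $W$, $\lambda_i$ is less than the rise, so $t^*_i\le t_i^H$.

At least one of these inequalities is strict. If only inner cells are sensitive, every node is joined to a terminal by totals. Some total thus crosses the boundary of $W$, and its $\xi_i$ is strictly increasing. If all rises equal 1, some arc enters $W$, and it has $t_i^*=\lambda_i>1=t^H_i$.

Hence the net inflow of $(a_it^*_i)$ into $W$ exceeds the total surplus of $W$, which is nonnegative. This contradicts flow conservation. The second statement follows in the same way with $W=\{\pi<H\}$, exchanging entering and leaving arcs. ∎

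In case (b), let $H$ be the number of arcs on a path from the source. All rises equal 1, so $t^H\equiv1$ and all surpluses vanish. Lemma 2 gives $H-(2h+2)\le\pi\le H$. Therefore $\lambda_i\ge-(2h+1)$ on every arc.

In case (a), let $d(v)$ be the depth of row $v$, the root having depth 0. We use the following two potentials.

| | source | $(v,j)$, $j\ge1$, non-leaf | leaf $v$ | $(v,0)$, non-leaf | sink |
|---|---|---|---|---|---|
| $H^+$ | 0 | $\rho(d(v)+1)$ | $\rho\,d(v)$ | $\rho(d(v)+1)$ | 0 |
| $H^-$ | $-\rho$ | $-\rho(d(v)+2)$ | $-\rho(d(v)+1)$ | $-\rho(d(v)+1)$ | 0 |

Both have rise 0 on inner cells, so that $t^H$ is 1 on the sensitive inner cells and 0 on the other inner cells. At a node of the second or third type, let $m$ be the sum of the incident inner cells, and $m_S\le\rho m$ the sum of the sensitive ones. At a non-leaf node $(v,0)$, let $m_0$ be the sum of the row totals of the leaf children of $v$. The surpluses are as follows.

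| | $(v,j)$, $j\ge1$, non-leaf | leaf $v$ | $(v,0)$, non-leaf |
|---|---|---|---|
| $H^+$ | $\rho m-m_S$ | $m_S$ | $\rho m_0$ |
| $H^-$ | $-\rho m-m_S$ | $m_S-\rho m$ | 0 |

Lemma 2 gives $H^-\le\pi\le H^+$. An inner cell in row $v$ thus has $\lambda_i\ge-\rho(d(v)+1)-\rho\,d(v)\ge-(2h+1)\rho$.

### 3.3 Two-way tables

In case (c), scale the grand total to 1. Let $G$ be the value of $t^*$ on the grand total. For each line $p$, let $a_p$ be its sum and $R_p$ the value of $t^*$ on its total. By (2), the inner cell in row $p$ and column $q$ has

$$\lambda_{pq}=-(R_p+R_q+G).$$

Since $t\equiv1$ is additive, $\sum_ia_i\lambda_i=0$, and hence

$$4G=\sum_i a_it^*_i=\sum_{i\in\mathcal S}a_i(t^*_i-\lambda_i)\ \ge\ 0. \tag{8}$$

Let $A$ and $B$ be the largest and smallest $R_p$ over all rows and columns. As $G$ is a mean of the $R_p$, we have $A\ge G\ge0$.

In a line attaining $B$, every cell has $t^*_i\ge\lambda_i\ge-(A+B+G)$. Averaging over the line gives $B\ge-(A+G)/2$.

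In a line attaining $A$, every cell therefore has $\lambda_i\le-(A+B+G)\le-(A+G)/2\le0$. Its sensitive cells have $t_i^*=1$, and averaging gives

$$A\ \le\ \rho-(1-\rho)\frac{A+G}{2},\qquad\text{that is,}\qquad A\le\frac{2\rho-(1-\rho)G}{3-\rho}. \tag{9}$$

In particular $A\le1$, so the numbers $\mu_p=R_p+(1+G)/2$ are nonnegative. Since $1-\lambda_{pq}=\mu_p+\mu_q$, it follows that

$$t^*_i=1\qquad\text{for all } i\in\mathcal S. \tag{10}$$

Substituting in (8) and using the load condition once more,

$$4G=\sum_{(p,q)\in\mathcal S}a_{pq}(\mu_p+\mu_q)\ \le\ \rho\sum_{\text{lines } p}a_p\mu_p=\rho(1+3G).$$

Thus $G\le\rho/(4-3\rho)$. Together with (9), this yields

$$-\lambda_{pq}\ \le\ 2A+G\ \le\ \frac{4\rho+(1+\rho)G}{3-\rho}\ \le\ P(\rho).$$

The proof of Theorem 1 is complete. ∎

We remark that the assumptions on the totals and on the weights cannot simply be dropped. With fixed totals, take a 2×2 table with sensitive diagonal entries η and off-diagonal entries $1-\eta$. For η close to 1, the unique optimum of (PR) has $t_i=\tau(1-\eta)/\eta$ on the diagonal. With unit weights and adjustable totals, take a single row of $n$ sensitive cells of value 1. For large $n$, the unique optimum has $t_i=\tau/(2n+1)$. In both cases these values lie in $(-\alpha,1)$, so no α makes (PR) exact on all tables.

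### 3.4 About the disclosure risk of protected data

Equation (10) shows that the computational gain has a price. For a two-way table of load at most ρ and $\alpha\ge1+2P(\rho)$, the only optimal table publishes every sensitive cell as exactly $(1-\gamma)a_i$. An attacker who knows γ can then recover any cell that he knows to be sensitive. So can a respondent who knows the true value of just one sensitive cell. The protection constraints are all satisfied, but in this regime asymmetry leaves no doubt about the protection senses. For an empirical study of attacks on CTA, see Castro (2012).

## 4 Hardness below the thresholds

We now show that CTA becomes hard as soon as α is below $4h+3$ or $1+2P(\rho)$. By Branch&Bound we mean any tree obtained by branching on protection senses, with (PR) as the bound at each node and no additional cuts.

**Theorem 3** *Fix a rational α ≥ 1 and one of the following classes of tables, in which only inner cells are sensitive:*

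*(a) 1H2D tables with all leaves at a given depth $h$, where $\alpha<4h+3$;*

*(b) two-way tables of load at most a given ρ, where $\alpha<1+2P(\rho)$;*

*(c) three-way tables, with no restriction on α.*

*There is an ε > 0, depending on α and on the class, such that approximating $v(\mathrm{CTA})$ within a factor $1+\varepsilon$ is NP-hard on the class. Moreover, the class contains tables with arbitrarily large $|\mathcal S|$ on which every Branch&Bound tree proving the lower bound $v(\mathrm{CTA})/(1+\varepsilon)$ has at least $2^{\varepsilon|\mathcal S|}$ nodes.*

### 4.1 Seed tables

The proof starts from one table in which the relaxation puts a cell at the midpoint of its forbidden interval. A *seed* is a table with rational values and only inner cells sensitive, together with a cell $e\in\mathcal S$, an additive $t$ and a multiplier λ, such that:

1. $t_i=\lambda_i$ for $i\in\mathcal U$, and $t_e=\lambda_e=-\tau$;
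2. $t_i=1$ and $-\tau\le\lambda_i\le1$ for $i\in\mathcal S\setminus\{e\}$;
3. $a_i\ge a_e$ for every sensitive cell $i$ that shares a line with $e$.

In a three-way table, a line is a set of inner cells obtained by fixing two indices.

**Lemma 4** *Each class in Theorem 3 contains a seed.*

The constructions are given in the Appendix.

Fix a seed. Let $M$ be a nonnegative rational matrix whose entries sum to 1, with positive row sums $b_k$ and column sums $b'_l$. Define

$$\Delta(M)=\min_{\sigma_{kl}\in\{-1,1\}}\ \Big(\sum_k\Big|\sum_lM_{kl}\sigma_{kl}\Big|+\sum_l\Big|\sum_kM_{kl}\sigma_{kl}\Big|\Big).$$

We refine the seed into a table $T(M)$. The row category of $e$ is replaced by sibling categories, one for each row of $M$. Its column category is replaced by one category for each column of $M$. An inner cell belonging to both old categories is divided in the proportions $M_{kl}$. An inner cell belonging to just one is divided in the proportions $b_k$ or $b'_l$. In a three-way table, the third category of $e$ is also divided into two equal halves. The nonzero pieces of sensitive cells are sensitive.

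The table $T(M)$ is in the same class as the seed. Each new total is a piece of an old total, and is composed of the old inner cells in the same proportions. Each new inner cell lies in exactly one piece of every total that contained the old cell. Hence, if all pieces inherit their values of $t$ and λ, then $t$ remains additive and λ remains a multiplier.

By conditions 1 and 2, each $t_i$ minimizes $f_i(x)-2\lambda_ix$. Therefore $v(\mathrm{PR})=L(\lambda)$ on $T(M)$. This is a positive number $L$ that does not depend on $M$.

**Lemma 5** *There is a $C>0$, depending only on the seed, such that $v(\mathrm{CTA})\ge L+C\,\Delta(M)^2$ on $T(M)$. If $\Delta(M)=0$, then $v(\mathrm{CTA})=L$.*

*Proof.* Suppose that the signs σ attain $\Delta(M)=0$. Change $t$ on the piece $(k,l)$ of $e$ to $-\tau+\beta\sigma_{kl}\in\{1,-\alpha\}$. In a three-way table, use σ in one half and $-\sigma$ in the other. The changes cancel in every total. The result is feasible for (CTA), and its cost is $L$ by (3).

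For the inequality, let $t'$ be feasible for (CTA). Define $\tilde t_i=\lambda_i$ on $\mathcal U$. On $\mathcal S$, let $\tilde t_i$ be 1 or $-\alpha$ according to the sense of $t'_i$. Then $\tilde t_i\in K_i$ lies between $\lambda_i$ and $t'_i$, so (3) gives

$$F(t')-L\ \ge\ \sum_ia_i(t'_i-\tilde t_i)^2. \tag{11}$$

Write $\tilde t=-\tau+\beta\sigma_{kl}$ on the pieces of $e$. In a three-way table we look at the first half only. Consider the equation stating that the new row $k$ through these pieces adds up to its total. It is satisfied by $t$. Outside the pieces of $e$, the difference $\tilde t-t$ is $-2\beta$ on cells with the upper sense and zero elsewhere. Thus $\tilde t$ violates the equation by

$$\beta\,\Big|a_e\sum_lM_{kl}\sigma_{kl}-2b_kE_k\Big|,$$

or by half of this in a three-way table. Here $a_e$ is the value in the seed, and $E_k$ is the sum of the seed values of the other cells of the row that have the upper sense.

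By condition 3, either $E_k=0$ or $E_k\ge a_e$. Since $|\sum_lM_{kl}\sigma_{kl}|\le b_k$, the violation is in both cases at least $\tfrac12\beta a_e|\sum_lM_{kl}\sigma_{kl}|$. The same holds for the new columns.

The vector $t'$ satisfies all these equations, and each cell occurs in at most two of them. Hence

$$\sum_ia_i|t'_i-\tilde t_i|\ \ge\ \tfrac14\beta a_e\Delta(M).$$

As $\sum_ia_i$ does not depend on $M$, the claim follows from (11) and the Cauchy–Schwarz inequality. ∎

### 4.2 Proof of Theorem 3

Håstad (2001) proved the following for every δ > 0. Given $m$ sets of four elements each, it is NP-hard to distinguish the case where some 2-coloring of the elements leaves no set monochromatic from the case where every 2-coloring leaves at least $(1/8-\delta)m$ sets monochromatic. We take $1/8-\delta=1/9$.

Add two new private elements to each set, and let $d_u\ge1$ be the number of sets containing the element $u$. We form a matrix with rows $(u,+)$ and $(u,-)$ for each element. It has columns $(X,+)$ and $(X,-)$ for each enlarged set $X$, and one column for each element. Row $(u,\pm)$ has entry 1 in each column $(X,\pm)$ with the same sign and $u\in X$, entry $d_u$ in column $u$, and zeros elsewhere. The entries sum to $24m$, and we divide by this number to obtain $M$.

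Suppose that a coloring χ with values ±1 leaves no original set monochromatic. Extend it to the private elements so that each enlarged set has sum zero. In row $(u,\pm)$, give the sign $\pm\chi(u)$ to the entries in set columns and the opposite sign to the entry in column $u$. All row and column sums vanish, so $\Delta(M)=0$.

Conversely, given any signs, define $\chi(u)$ as the opposite of the sign in row $(u,+)$ and column $u$. Before normalization, the absolute sum of this row is twice the number of its entries in set columns whose sign differs from $\chi(u)$. If an original set is monochromatic under χ, then either one of its four entries differs in this way, or its column $(X,+)$ has absolute sum at least 2. So if every coloring leaves $m/9$ sets monochromatic, then $\Delta(M)\ge(2m/9)/(24m)=1/108$.

The seed is fixed, so $T(M)$ is built in polynomial time. By Lemma 5 it is NP-hard to distinguish $v(\mathrm{CTA})=L$ from $v(\mathrm{CTA})\ge L+C/108^2$. This proves the first assertion.

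For the second, let $M$ be the $n\times n$ identity matrix divided by $n$. Then $|\mathcal S|=\Theta(n)$ and $\Delta(M)=2$, so $v(\mathrm{CTA})\ge L+4C$. For small ε, every leaf of the tree must have bound at least $L+2C$.

Walk down from the root, choosing a child uniformly at random when the branching is on a piece of $e$, and choosing the lower sense otherwise. We may assume that no cell is branched on twice along a path. Suppose that $k$ pieces of $e$ have been fixed. Move them from $-\tau$ to 1 or $-\alpha$ as required, and update the totals. This gives a feasible point $t'$ of the current relaxation.

The term $f_i(x)-2\lambda_ix$ of a piece of $e$ is constant on $[-\alpha,1]$. The cost of $t'$ therefore exceeds $L$ by $\sum_{\text{totals } j}a_j(t'_j-t_j)^2$. By convexity this is at most $J\beta^2a_ek/n$, where $J$ is the number of totals containing $e$. Thus a leaf is only reached after $\Omega(n)$ random choices. Each leaf is reached with probability $2^{-\Omega(n)}$, so there are $2^{\Omega(n)}$ leaves. Decreasing ε if necessary completes the proof. ∎

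### 4.3 About the (MIQP+) model

The model (MIQP+) of Castro et al. (2014) splits each deviation into positive and negative parts and charges $w_i(z_i^++z_i^-)^2$. In its continuous relaxation, the least value of $z_i^++z_i^-$ for a given deviation is the convex envelope of the absolute value on the allowed set. In our variables, the relaxation is (PR) with $f_i$ replaced on $\mathcal S$ by

$$f_i^+(x)=\max\{|x|,\ 1+\kappa(1-x)\}^2,\qquad\kappa=\frac{\alpha-1}{\alpha+1}.$$

The subdifferential of $f^+_i$ at 1 is $[-2\kappa,2]$. Thus κ takes the place of τ, and κ stays below 1 however large α is.

**Theorem 6** *In each case of Theorem 1, the relaxation of (MIQP+) is exact if $\kappa\ge D$. It is exact on all two-way tables of load at most ρ if and only if $\kappa\ge P(\rho)$.*

*Proof.* If $\kappa\ge D$, then by (5) and (7) each $t_i^*$ minimizes its Lagrangian term. Hence $t^*$ is optimal for the relaxation.

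Suppose that $\kappa<P(\rho)$. If also $\tau<P(\rho)$, then (PR) is not always exact, by Theorem 3. Neither is the relaxation of (MIQP+), because $f^+_i\le f_i$.

If $\tau\ge P(\rho)$, then $t^*$ is optimal for (CTA) on the whole class. Choose a rational $\tau'\in(\kappa,P(\rho))$, take the two-way seed built in the Appendix for the parameter $\tau'$, and declare $e$ non-sensitive. Its vectors $t$ and λ then satisfy (5), so $t=t^*$, and some sensitive cell has $\lambda_i=-\tau'<-\kappa$. A multiplier certifying that $t^*$ is optimal for the relaxation would equal $t^*$ on all totals, and hence would equal λ by (2). This is impossible, because $2\lambda_i\notin[-2\kappa,2]$. ∎

By (1), $P(\rho)\ge1$ exactly when $\rho\ge(15-\sqrt{57})/14$. Table 1 compares the two models. They need nearly the same asymmetry at small loads, but (MIQP+) falls behind as the load grows. This agrees qualitatively with the tests of Castro et al. (2014), although we do not claim that their instances satisfy our assumptions.

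Table 1: Least α for which the relaxation is exact on all two-way tables of load at most ρ (rounded).

| ρ | 0.03 | 0.05 | 0.10 | 0.25 | 0.50 | 0.75 | 1 |
|---|---|---|---|---|---|---|---|
| (PR) | 1.086 | 1.145 | 1.296 | 1.797 | 2.840 | 4.333 | 7 |
| (MIQP+) | 1.090 | 1.156 | 1.348 | 2.326 | 24 | none | none |

## 5 Conclusions

In the χ² model of Section 2, asymmetry changes the complexity of CTA at an explicit point. With only inner cells sensitive, this point is $1+2P(\rho)$ for two-way tables of load at most ρ, and $4h+3$ for 1H2D tables of depth $h$. From there on, one convex quadratic program solves the problem and the perspective relaxation certifies the solution. Below it, the problem is NP-hard to approximate within some constant factor. For three-way tables no such point exists. In the two-way case, the easy regime is also one in which all sensitive cells are changed by the same percentage, a fact that agencies should weigh against the computational gain.

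Two questions remain open. For $h\ge2$ and ρ < 1 we have only shown that $\alpha\ge1+(4h+2)\rho$ is sufficient, and the exact threshold is unknown. Also, Theorem 1 does not cover sensitive totals in hierarchies whose leaves have different depths.

## Appendix. Proof of Lemma 4.

In each construction we specify $t$, set $\lambda=t$ on the totals, and let (2) define λ on the inner cells. If τ = 0, take $t=\lambda=0$ in any table of the class with exactly one sensitive cell. From now on τ > 0.

**1) Class (a), and class (c) with τ < 7.** Let $J$ be the number of totals containing an inner cell, so that $J=2h+1$ or $J=7$. Put

$$\theta=\tau/J\in(0,1),\qquad\eta=(\theta+\tau)/(1+\tau)\in(0,1),$$

and choose a rational δ with $0<\delta<\min\{\eta,1-\eta\}$.

In class (a), take three columns and give three leaf children to each row at depth $h-1$. Fill each resulting 3×3 block with a Latin square whose three symbols have the values η, δ and $1-\eta-\delta$. In class (c), use a 3×3×3 array with each symbol once in every line.

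The cells with the first symbol are sensitive, and $e$ is one cell with the second symbol. Set $t=1$ on the first symbol and $t=-\tau$ on the other two. Every total has $t=\eta-(1-\eta)\tau=\theta$. Hence every inner cell has $\lambda=-J\theta=-\tau$, and conditions 1–3 hold.

**2) Class (b).** By continuity of $P$, we may decrease ρ so that it is rational and less than 1, while keeping $\tau<P(\rho)$. The extreme values in Subsection 3.3 are

$$G_0=\frac{\rho}{4-3\rho},\qquad A_0=\frac{2\rho-(1-\rho)G_0}{3-\rho}.$$

They satisfy $2A_0+G_0=P(\rho)$, and $G_0<A_0<1$ because ρ < 1. Put $\theta=\tau/P(\rho)<1$ and

$$G=\theta G_0,\qquad A=\theta A_0,\qquad B=-(A+G)/2,$$

so that $2A+G=\tau$. The seed is block diagonal with three blocks, and its grand total will have $t=G$.

- The first block is
$$\begin{pmatrix}1&\delta&k&0\\ \delta&1&0&k\\ k&0&0&0\\ 0&k&0&0\end{pmatrix},\qquad k=\frac{1-A-\delta(\tau+A)}{A-B}.$$
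The two diagonal entries 1 are sensitive and have $t=1$. The entries δ have $t=-\tau$, and one of them is $e$. The entries $k$ have $t=B$. The totals of the first two rows and columns then have $t=A$, and those of the others have $t=B$. Thus $\lambda=-\tau$ on the upper left 2×2 submatrix, and $\lambda=-(A+B+G)=B$ on the entries $k$. As $\delta\to0$, the sensitive fraction of the first two rows and columns tends to $(A-B)/(1-B)$. This is less than ρ, because $A-(1-\rho)B=\theta\rho$. We fix a sufficiently small rational $\delta\in(0,1)$.

- The second block is 2×2, with sensitive diagonal entries η and off-diagonal entries $1-\eta$. Here
$$\eta=\frac{3A'+G}{1+2A'+G}$$
for a rational $A'\in(G,A)$. Set $t=1$ on the diagonal and $t=-(2A'+G)$ off it. Its row and column totals have $t=A'$, so its inner cells have $\lambda=-(2A'+G)\in[-\tau,0]$. As $A'\to G$, η tends to $4G/(1+3G)$, which is less than ρ because $G<G_0$. We fix $A'$ so that $\eta\le\rho$.

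- The third block is one non-sensitive cell with $t=-G/3$. It has $\lambda=-(2t+G)=t$.

The mean of $t$ is greater than $G$ on the second block and less than $G$ on the third. We can therefore scale these two blocks by positive rationals so that the overall mean is $G$. Conditions 1–3 now hold, and the load is at most ρ.

**3) Class (c) with τ ≥ 7.** Regard the categories as *vertices* and the nonzero inner cells as *triangles*, with one vertex in each dimension. The seven totals containing a triangle correspond to its three edges, its three vertices and the grand total. The *excess* of a triangle over one of these totals is the difference between their values of $t$. Additivity means that the $a$-weighted excesses over each total sum to zero.

We prescribe $t=1/2$ on the grand total. Certain vertices and edges form the *core*. A core vertex $i$ has $t=r_i\in\{0,3/4\}$. A core edge $ij$ carries a label $\omega_{ij}$ and has

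$$t_{ij}=\omega_{ij}-\tfrac18-\tfrac13(r_i+r_j).$$

Every other vertex or edge is *private*: it lies in a single triangle and has the same $t$ as that triangle.

On a triangle $ijk$ whose vertices and edges are all in the core, we set $t=\lambda$. By (2),

$$t_{ijk}=-\big(\omega_{ij}+\omega_{ik}+\omega_{jk}+\tfrac18+\tfrac13(r_i+r_j+r_k)\big),$$

so that its excess over the edge $ij$ is

$$-\big(2\omega_{ij}+\omega_{ik}+\omega_{jk}+\tfrac13r_k\big). \tag{12}$$

Start with the triangle $e$, with $r=0$ on its vertices and the label $(\tau-1/8)/3>1$ on its edges. Then $t_e=-\tau$, and its excess over each edge is negative. Let δ = 1/20. As long as some core edge lies in only one triangle, attach a second triangle to it, using a new vertex in the remaining dimension, as follows.

- *The label is ω > 1.* The new vertex has $r=0$, and the two new edges have label $-\omega-\delta$. By (12), the excess over the old edge is $2\delta>0$. Over each new edge it is at least $2\omega+3\delta-1/4>0$.
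- *The label is $-\omega-\delta$ with ω > 1.* The new vertex has $r=3/4$, and the two new edges have label $\omega-\delta$. The excess over the old edge is $4\delta-1/4<0$. Over each new edge it is at most $-2\omega+4\delta<0$.
- *The label is $\omega\in(0,1]$.* The new triangle is sensitive with $t=1$, and its new vertex and edges are private. Its excess over the old edge $ij$ is positive, since $t_{ij}\le7/8$. It has $-\lambda=\omega+27/8+\tfrac23(r_i+r_j)\in[0,7]$.

Along every branch, the positive labels decrease by δ every two steps, so the process ends. Each core edge then lies in exactly two triangles. The earlier one has an excess of sign opposite to the label, and the later one has an excess of the same sign as the label. Starting from $a_e=1$, we can thus give each new triangle a positive rational value that balances the edge to which it was attached.

Next, balance each unbalanced core vertex $i$ with one more triangle through $i$, whose other vertices and whose edges are private. A sensitive one has $t=1$, positive excess, and $-\lambda=11/2+r_i\in[0,7]$. A non-sensitive one has $t=\lambda=-(r_i+1/2)/6$ and negative excess. We take the type with the required sign and choose its value accordingly.

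Finally, balance the grand total in the same way with an isolated triangle. A sensitive one has $t=1>1/2$ and $-\lambda=13/2$. A non-sensitive one has $t=\lambda=-1/14<1/2$.

Now $t$ is additive, and condition 1 holds by construction. Condition 2 holds because τ ≥ 7. Condition 3 holds because no other sensitive triangle shares an edge with $e$. This proves Lemma 4. ∎
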